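# Vanilla Stochastic Scale Invariant Power Iteration for KL-divergence NMF: Almost Sure Divergence and a Sharp Step Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-run behavior of stochastic scale invariant power iteration without variance reduction on the subproblem of Kullback–Leibler nonnegative matrix factorization (KL-NMF). On a generic separable dictionary of rank $d\ge3$, the optimality gap grows exponentially with probability one, for every constant step size in $(0,1)$, batch size and positive initial iterate. For step sizes $c/(t+t_0)$ with large $t_0$, the method converges almost surely on all instances of rank $d$ if and only if $c\le c_d$. The constant $c_3$ is the golden ratio, and $c_d$ decreases to $1$. The instability comes from rescaling the iterate. Without rescaling, the method converges on every instance under the Robbins–Monro conditions alone.

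## 1 Introduction

We consider the finite-sum scale invariant problem
$$
\max\ f(x)=\frac12\sum_{i=1}^n v_i\log\Big(\sum_{k=1}^d a_{ik}x_k^2\Big)\quad\text{subject to}\quad \|x\|=1, \tag{1}
$$
where $v$ is a positive probability vector and the dictionary $A=(a_{ik})$ is nonnegative with no zero row. In the variables $\pi_k=x_k^2$, this is maximum likelihood estimation of mixture proportions. It is also the subproblem of KL-NMF for one column of one factor.

Scale invariant power iteration (SCI-PI) replaces $x$ by its normalized gradient (Kim et al., 2019). Kim et al. (2023) state a *vanilla* stochastic version for (1), which moves to $(1-\eta)x+\eta\nabla f_S(x)$ for a mini-batch $S$ and then rescales. They prove local linear convergence for its variance-reduced counterpart, but do not analyze the vanilla method.

The vanilla method is stochastic gradient ascent on the sphere, and the objective is concave in $\pi$. One would therefore expect it to fluctuate around the solution when $\eta$ is small, and to converge when $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. General theory (Bonnabel, 2013) does not settle this, since it needs the iterates to stay in a compact set on which $f$ is smooth. The closest negative result we know is a two-cycle of the full-batch iteration with $\eta=1$, found by Řeháček et al. (2007) in quantum tomography. They introduced a smaller step to remove it.

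In this work, we show that both expectations are false. A coordinate that has gone unsampled for a long time overshoots when it is finally sampled. Rescaling passes the overshoot to all other coordinates, which then overshoot in turn. With three or more coordinates, the logarithms of the overshoots can follow a Fibonacci-type recursion.

Blow-up triggered by rare events is known for explicit schemes with superlinear drift (Roberts and Tweedie, 1996; Hutzenthaler et al., 2011). Asi and Duchi (2019) discuss related instability of stochastic gradient methods. Our divergence proof shares the outline of a rare excursion followed by self-sustaining growth. The growth here comes from the coupling of coordinates through rescaling, and we can locate its threshold exactly.

The contributions are as follows.

- We prove almost sure exponential growth of the optimality gap for every constant step size, on a class that contains generic separable dictionaries. In particular, there is no stationary distribution on the open simplex.
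- We find the exact range of $c$ for which step sizes $c/(t+t_0)$ are safe in rank $d$. Every slower polynomial decay fails with positive probability.
- We prove that omitting the rescaling restores convergence for all dictionaries.

Section 2 states the algorithm and Section 3 gives the analysis. Section 4 applies it to KL-NMF. The proofs are in Appendix A.

## 2 Algorithm

We first fix notation. Scaling a row $a_i$ only adds a constant to $f$, so we assume $\max_k a_{ik}=1$. Let $\alpha$ be the smallest nonzero entry of $A$, and let $v_{\min}=\min_i v_i$. Write $\ell(\pi)=\sum_i v_i\log a_i^T\pi$, and let $\pi^*$ maximize $\ell$ over the simplex, with value $\ell^*$. The optimality gap of a positive vector $\pi$ is
$$
\Delta(\pi)=\ell^*-\ell(\pi)+\mathbf 1^T\pi-1 . \tag{2}
$$
With $\sigma=\mathbf 1^T\pi$, we have $\Delta(\pi)=\Delta(\pi/\sigma)+\sigma-1-\log\sigma\ge0$.

A batch $S$ consists of $s$ independent draws from a positive probability vector $p$. It gives an unbiased estimate of $\nabla\ell(\pi)$,
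$$
\hat g=\frac1s\sum_{i\in S}\frac{v_i}{p_i}\,\frac{a_i}{a_i^T\pi}. \tag{3}
$$
Let $\omega$ be the largest number with $\omega\le v_i/p_i\le1/\omega$ for all $i$. We call the case $p=v$ *proportional sampling*. In that case $\omega=1$ and $\pi^T\hat g=1$ for every batch.

> **Algorithm 1 (vanilla stochastic SCI-PI).**
>
> **Parameters:** step sizes $\eta_t\in(0,1)$, batch size $s$, positive probability vector $\pi_0$.
>
> For $t=0,1,\dots$:
> 1. Draw a new batch $S_t$ and compute $\hat g_t$ from (3) at $\pi_t$.
> 2. Set $\pi'_k\leftarrow\pi_{t,k}(1-\eta_t+\eta_t\hat g_{t,k})^2$ for all $k$.
> 3. Rescale: $\pi_{t+1}\leftarrow\pi'/Z_t^2$, where $Z_t^2=\mathbf 1^T\pi'$.

The *unscaled variant* sets $\pi_{t+1}\leftarrow\pi'$ in step 3.

A row is an *anchor* of column $k$ if its only nonzero entry lies in column $k$. A batch is *pure for $k$* if all its rows are anchors of $k$. The divergence results use the following condition, while the convergence results need no condition on $A$.

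**Assumption A.** Each of the columns $1,2,3$ has an anchor. Every other row is positive in all three of these columns or zero in all three.

In particular, the assumption holds for a separable dictionary (Donoho and Stodden, 2003) of rank $d\ge3$ whose non-anchor rows are positive.

## 3 Convergence Analysis

Let $\mathcal F_t$ be generated by $S_0,\dots,S_{t-1}$, let $E_t$ denote expectation given $\mathcal F_t$, and put $\Delta_t=\Delta(\pi_t)$. For Algorithm 1, define the *depth* of coordinate $k$ by $h_{t,k}=-\frac12\log\pi_{t,k}\ge0$. We also use
$$
R_t=\max_{j,k\le3}|h_{t,j}-h_{t,k}|,\qquad b_t=\log\frac{s}{\alpha\omega^2\eta_t(1-\eta_t)}.
$$

We begin with single steps. No batch can shrink the range $R_t$ by more than an additive amount, while two suitable batches nearly double it.

**Lemma 1.** *Under Assumption A, every batch gives $R_{t+1}\ge R_t-b_t$. If $S_t$ is pure for $k$, then for all $j\ne k$,*
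$$
h_{t+1,j}-h_{t+1,k}\ \ge\ h_{t,j}-h_{t,k}+\log\Big(1+\frac{\eta_t\omega}{1-\eta_t}\Big), \tag{4}
$$
$$
h_{t+1,j}-h_{t+1,k}\ \ge\ h_{t,j}+h_{t,k}-\log\frac1{\eta_t\omega}. \tag{5}
$$
*If in addition $S_{t+1}$ is pure for some $j\in\{1,2,3\}\setminus\{k\}$, then*
$$
R_{t+2}\ge2h_{t,k}-2b_t-b_{t+1}. \tag{6}
$$

The step size enters (6) only through an additive logarithmic term. Once the range is large, a small step therefore cannot stop its growth. To make this precise, consider the schedules
$$
\eta_t=c\,(t+t_0)^{-\nu},\qquad 0\le\nu\le1,\quad c,t_0>0,\quad \eta_0<1. \tag{7}
$$
Let $q>0$ be the minimum over $k\le3$ of the probability that a batch is pure for $k$. Put $\kappa=\frac12q^2\log2$, and define the divergence event
$$
\mathcal D=\Big\{\liminf_{t\to\infty}\tfrac1t\log\Delta_t\ge\kappa\Big\}.
$$

**Lemma 2.** *Under Assumption A and (7), there are deterministic numbers $\Gamma_T=O(\log T)$ such that $P(\mathcal D\mid\mathcal F_T)\ge1/2$ on $\{R_T\ge\Gamma_T\}$. If $\nu=0$, then $\Gamma_T$ does not depend on $T$.*

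Next, we bound the effect of the worst possible batches. For $d\ge2$, let $\rho_d\in[1,2)$ and $c_d$ be given by
$$
\sum_{j=1}^{d-1}\rho_d^{-j}=1,\qquad c_d=\frac1{\rho_d-1}. \tag{8}
$$
Thus $c_2=\infty$, $c_3=(1+\sqrt5)/2$, $c_4\approx1.191$, $c_5\approx1.078$ and $c_d\downarrow1$. For $h\in\mathbb R^d$ with sorted entries $h_{(1)}\ge\dots\ge h_{(d)}$, define
$$
\Psi(h)=\sum_{j=1}^{d-1}\rho_d^{-j}h_{(j)} .
$$
We write $\Psi_t=\Psi(h_t)$ and $z_t=\log Z_t$.

**Lemma 3.** *Under proportional sampling, $z_t\ge0$. Moreover, there is a constant $C$, depending only on $d$, such that*
$$
(\rho_d-1)\Psi_t\le\log(1/\eta_t)-C \tag{9}
$$
*implies, for every batch,*
$$
\Psi_{t+1}\le\Psi_t+\eta_t+C\eta_t^2-\min(z_t,1). \tag{10}
$$

For $\eta_t\approx c/t$, inequality (10) lets $\Psi_t$ grow like $c\log t$, and condition (9) tolerates $c_d\log t$. This is the source of the threshold.

The last two lemmas turn stability into convergence. They involve
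$$
Y_t=\sum_i(a_i^T\pi_t)^{-2},\qquad D_t=\sum_k\Big(\pi_k^*\log\frac{\pi_k^*}{\pi_{t,k}}-\pi_k^*+\pi_{t,k}\Big)\ge0 .
$$
The second quantity is the usual potential for the EM algorithm (Vardi et al., 1985).

**Lemma 4.** *Under proportional sampling, there are constants $\eta_*\in(0,1/2]$ and $B$, depending on $A$, $v$ and $s$, with the following property. If $\eta_t\le\eta_*$, the unscaled variant satisfies*
$$
E_tY_{t+1}\le(1-\eta_t)Y_t+B\eta_t, \tag{11}
$$
*and Algorithm 1 satisfies (11) on $\{\eta_t^3Y_t\le1\}$.*

**Lemma 5.** *Under proportional sampling with $\eta_t\le1/2$, both variants satisfy*
$$
E_tD_{t+1}\le D_t-\eta_t\Delta_t+5\eta_t^2(1+Y_t), \tag{12}
$$
$$
E_t\Delta_{t+1}\le(1+2\eta_t^2)\Delta_t+5\eta_t^2(1+Y_t). \tag{13}
$$
*If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\Delta_t\to0$ almost surely on the event $\mathcal G=\{\sum_t\eta_t^2Y_t<\infty\}$.*

We can now state the main results, starting with a constant step size.

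**Theorem 6.** *Let Assumption A hold. For every constant step size $\eta\in(0,1)$ and all $s$, $p$ and $\pi_0$, Algorithm 1 almost surely satisfies*
$$
0<\kappa\le\liminf_{t\to\infty}\frac{\log\Delta_t}{t}\le\limsup_{t\to\infty}\frac{\log\Delta_t}{t}\le\log2 .
$$
*In particular, it has no invariant probability measure on the open simplex.*

The rate $\kappa$ does not depend on $\eta$. The smallest coordinate of $\pi_t$ vanishes doubly exponentially, even if $\pi_0$ is optimal.

**Theorem 7.** *Run Algorithm 1 with proportional sampling and step sizes (7).*

*(a) Let $\nu=1$ and $c\le c_d$. There is a number $\bar t$, depending only on $d$, $c$ and $\pi_0$, such that for all $t_0\ge\bar t$ and all $A$, $v$ and $s$, we have $\Delta_t\to0$ almost surely.*

*(b) Let Assumption A hold, and suppose $r\ge3$ columns have anchors. If $0<\nu<1$, or if $\nu=1$ and $c>c_r$, then $P(\mathcal D)>0$ for all $t_0$, $s$ and $\pi_0$.*

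Taking $r=d$ shows that the range in (a) is exact, including its endpoint. The threshold is the same for every batch size. No such restriction remains once step 3 is dropped.

**Theorem 8.** *Run the unscaled variant with proportional sampling, for any $A$, $v$, $s$ and $\pi_0$. If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $\Delta_t\to0$ almost surely. For a constant step size $\eta\le\eta_*$,*
$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}E\Delta_t\le5(1+B)\eta .
$$

## 4 Application: KL-divergence NMF

Fix the factor $W$ in $D_{KL}(V\|WH)$ and consider column $j$. Put
$$
L_{ik}=\frac{W_{ik}}{\sum_{i'}W_{i'k}},\qquad \sigma_j=\sum_iV_{ij},\qquad H_{kj}=\frac{\sigma_j\pi_k}{\sum_iW_{ik}}.
$$
Let $A$ consist of the rows of $L$ with $V_{ij}>0$, scaled as in Section 2, and let $v_i=V_{ij}/\sigma_j$. Then $D_{KL}(V_j\|WH_j)$ exceeds its minimum by exactly $\sigma_j\Delta(\pi)$.

The vanilla update of Kim et al. (2023, Section 4), with sampling with replacement, is Algorithm 1 with uniform $p$ and with $\hat g$ multiplied by a positive constant. After rescaling, this constant only changes the value of $\eta\in(0,1)$. Draws with $V_{ij}=0$ contribute nothing and do not affect the proof of Theorem 6. Hence the KL divergence grows exponentially almost surely as soon as one column's subproblem satisfies Assumption A. The same proof covers sampling without replacement when each of the three columns has at least $s$ anchors.

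### 4.1 Related Algorithms

*Online EM and Soft-Bayes* (Cappé and Moulines, 2009; Orseau et al., 2017). These use the multiplier $1-\eta+\eta\hat g_k$ without the square. Under proportional sampling the total mass is then preserved, so no rescaling occurs. With a tuned step, Soft-Bayes has regret $O(\sqrt{Td\log d})$ on arbitrary data.

*Log-barrier methods* (Tsai et al., 2024). Stochastic dual averaging with a logarithmic barrier also has a global guarantee for the logarithmic loss, without a smoothness assumption.

*Variance-reduced SCI-PI* (Kim et al., 2023). Its noise vanishes as the iterate and the snapshot approach the solution. Our results do not concern this method and do not conflict with its local analysis.

### 4.2 Practical Considerations

*Positive dictionaries.* Replacing the zeros of $A$ by tiny numbers does not give a uniform error bound.

**Proposition 9.** *Let Assumption A hold, and let every column have an anchor. Fix $\eta$, $s$, $p$ and $\pi_0$. Let $\Delta_t^\delta$ be the gap of Algorithm 1 on the dictionary $A+\delta\mathbf 1\mathbf 1^T$. Then*
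$$
\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\frac1T\sum_{t<T}E\Delta_t^\delta=\infty .
$$

*Time to onset.* For a fixed instance and a very small step, divergence starts late. Under proportional sampling with $\eta\le\eta_*$, Lemma 4 and optional stopping show that $Y_t\le\eta^{-3}$ for all $t\le T$ with probability at least $1-\eta^3Y_0-B\eta^4T$. Similarly, the probability in Theorem 7(b) may be very small. At moderate step sizes, however, the expected gap can explode at once.

**Proposition 10.** *Let $A=I_d$, $p=v=\mathbf 1/d$ and $s=1$, with constant step size $\eta$. Then $m_t=\frac12(E\Delta_t+\log d)$ satisfies*
$$
m_{t+1}\ge\Big(1-\frac1d\Big)\Big[m_t+\log\frac1{1-\eta}+\Big(m_t-\log\frac1\eta\Big)_+\Big]. \tag{14}
$$
*For $d=50$ and $\eta=0.1$, this gives $E\Delta_{30}>10^6$ from every initial iterate.*

*Rescaling.* Theorem 8 suggests keeping the iterate unscaled and normalizing only the reported solution. By (2), this final normalization cannot increase the gap.

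## 5 Final Remarks

Although rescaling leaves a scale invariant problem unchanged, it decides the stability of the vanilla stochastic method. With rescaling, constant steps diverge almost surely on generic separable dictionaries of rank at least three, and harmonic steps with a large offset are safe exactly up to $c_d$. Without it, the usual behavior of stochastic approximation returns. We have not classified divergence for zero patterns outside Assumption A, and we have not analyzed alternating updates of both factors.

## Appendix A. Proofs

Within one step, we drop the index $t$ and mark the next iterate by $+$. We write $x_k=\sqrt{\pi_k}$, $w_i=a_i^T\pi$ and $\beta=-\log(1-\eta)$. Note that $\beta\le\eta+\eta^2$ for $\eta\le1/2$. In Algorithm 1,
$$
h_k^+=h_k+\beta+z-\log\Big(1+\frac{\eta\hat g_k}{1-\eta}\Big). \tag{15}
$$

We use two classical facts.

- *Lévy's zero–one law.* For every event $\mathcal E$ determined by the batches, $P(\mathcal E\mid\mathcal F_t)\to1_{\mathcal E}$ almost surely.
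- *Robbins and Siegmund (1971).* Suppose nonnegative adapted sequences satisfy $E_tU_{t+1}\le(1+\epsilon_t)U_t+\zeta_t-\chi_t$. Then, almost surely on $\{\sum(\epsilon_t+\zeta_t)<\infty\}$, the sequence $U_t$ has a finite limit and $\sum\chi_t<\infty$.

**Proof of Lemma 1.** Call a row *shared* if it is positive in columns $1,2,3$. Let $J$ be the set of $k\le3$ with an anchor in $S$. Let $\mu$ be the maximum of $1$ and the numbers $\alpha/w_i$ over shared rows $i\in S$. A shared row has $w_i\ge\alpha\pi_k$, so $\mu\pi_k\le1$ for all $k\le3$.

For $k\le3$, put $M_k=1/\pi_k$ if $k\in J$, and $M_k=\mu$ otherwise. Every $i\in S$ satisfies $a_{ik}/w_i\le M_k/\alpha$. Also, either $M_k=1$ or some $i\in S$ satisfies $a_{ik}/w_i\ge M_k$. Hence
$$
\frac{\eta(1-\eta)\omega}{s}\le\frac{1-\eta+\eta\hat g_k}{M_k}\le\frac1{\alpha\omega}.
$$
The logarithms of these two bounds differ by $b_t$.

Let $y_k=-\log(\sqrt\mu\,x_k)\ge0$. Then $\log(x_kM_k)=\frac12\log\mu\pm y_k$, with the plus sign exactly when $k\in J$. For nonnegative $y_j,y_k$, every choice of signs gives $|\pm y_j\pm y_k|\ge|y_j-y_k|$. Therefore $|h_j^+-h_k^+|\ge|h_j-h_k|-b_t$ for $j,k\le3$, which proves the first claim.

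If $S$ is pure for $k$, then $\hat g_k\ge\omega/x_k^2$ and $\hat g_j=0$ for $j\ne k$. Thus
$$
\frac{x_k^+}{x_j^+}\ge\frac{x_k}{x_j}\Big(1+\frac{\eta\omega}{(1-\eta)x_k^2}\Big),
$$
which gives (4) and (5).

Finally, choose $l\in\{1,2,3\}\setminus\{j,k\}$. By (5) and nonnegativity of the depths, both $h_{t+1,j}$ and $h_{t+1,l}$ are at least $h_{t,k}-b_t$. Applying (5) to $S_{t+1}$ bounds $h_{t+2,l}-h_{t+2,j}$ from below by the right side of (6). ∎

**Proof of Lemma 2.** Group the steps from time $T$ into pairs. At time $T+2m$, choose a deepest coordinate $k\le3$ and another coordinate $j\le3$ by a fixed rule. Let $I_m$ indicate that the next two batches are pure for $k$ and for $j$, in that order. Its conditional mean is at least $q^2$.

Put $e_m=2b_{T+2m}+b_{T+2m+1}$. Since the depth of $k$ is at least $R_{T+2m}$, Lemma 1 gives
$$
R_{T+2m+2}\ge2^{I_m}R_{T+2m}-e_m .
$$
With $N_m=I_0+\dots+I_{m-1}$, it follows that
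$$
2^{-N_m}R_{T+2m}\ge R_T-X,\qquad X=\sum_{l\ge0}2^{-N_l}e_l .
$$
We have $E_T2^{-N_l}\le(1-q^2/2)^l$. Define
$$
\Gamma_T=1+2\sum_{l\ge0}(1-q^2/2)^le_l .
$$
Under (7), $b_t=O(\log(t+2))$, and $b_t$ is constant if $\nu=0$. Hence $\Gamma_T$ has the stated properties.

By Markov's inequality, $X\le\Gamma_T-1$ with conditional probability at least $1/2$. If this occurs and $R_T\ge\Gamma_T$, then $R_{T+2m}\ge2^{N_m}$ for all $m$. The strong law for bounded martingale differences gives $\liminf N_m/m\ge q^2$ almost surely. The bound $R_{t+1}\ge R_t-b_t$ covers the intermediate times, so $\liminf t^{-1}\log R_t\ge\kappa$.

Every term of $\ell(\pi_t)$ is nonpositive, and an anchor $i$ of $k$ contributes $-2v_ih_{t,k}$. Thus $\Delta_t\ge\ell^*+2v_{\min}R_t$, and $\mathcal D$ occurs. ∎

**Proof of Lemma 3.** Write $\rho=\rho_d$, $\xi=\rho^{-(d-1)}$ and $\Lambda=\log(1/\eta)$. The function $\Psi$ is nondecreasing in each coordinate, and $\Psi(h+u\mathbf 1)=\Psi(h)+u$ by (8). The function
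$$
\Psi(h)-\xi\Big(\sum_kh_k-\min_kh_k\Big)=\sum_{j<d}(\rho^{-j}-\xi)h_{(j)}
$$
is also nondecreasing. Consequently, lowering one coordinate by $u$, without taking it below the minimum, lowers $\Psi$ by at least $\xi u$.

Let $G=\max_kx_k\hat g_k$, attained at $k=l$. From $\pi^T\hat g=1$ we obtain $G\le1/x_l$, and hence
$$
h_l\ge\log G,\qquad \hat g_l\ge G^2,\qquad 1\le Z^2=1+\eta^2\sum_k\pi_k(\hat g_k-1)^2\le1+d\eta^2G^2 .
$$
Set
$$
G_0=\sqrt d\,e^{d/\xi},\qquad \theta=\tfrac12\log(d+1),\qquad C=\max\{d/\xi,\ 2\theta+1,\ 1+dG_0^2\}.
$$
Since $\Psi(h)\ge0$, condition (9) gives $\Lambda\ge C$, and in particular $\eta\le1/2$. There are three cases.

*Case 1: $G\le G_0$.* Here $2z\le dG_0^2\eta^2$. By (15),
$$
\Psi(h^+)\le\Psi(h)+\beta+z\le\Psi(h)+\eta+C\eta^2-z .
$$

*Case 2: $G_0<G\le1/\eta$.* Here $2z\le d\eta^2G^2\le d$. Concavity of $\log(1+y)$ on $[0,1/\eta]$ gives
$$
\log\Big(1+\frac{\eta\hat g_l}{1-\eta}\Big)\ge\log(1+\eta G^2)\ge\eta^2G^2\Lambda\ge\frac{2z}{\xi}.
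$$
Moreover, $h_l-2z/\xi\ge\frac12\log d\ge\min_kh_k$. Lowering $h_l$ by $2z/\xi$ therefore lowers $\Psi$ by at least $2z$. By (15) and monotonicity, $\Psi(h^+)\le\Psi(h)+\beta-z$.

*Case 3: $G>1/\eta$.* Here $Z\le\sqrt{d+1}\,\eta G$. This gives $z\le h_l-\Lambda+\theta$. Since $x_l^+\ge\eta G/Z$, it also gives $h_l^+\le\theta$. Thus $h^+\le h'+(\theta+\beta)\mathbf 1$, where
$$
h'_l=0,\qquad h'_k=h_k+h_l-\Lambda\ge0\quad(k\ne l).
$$
Suppose $h_l$ has rank $m$ among the depths. The $j$th largest of the numbers $h_k+h_l$, $k\ne l$, is $h_{(j)}+h_{(m)}$ for $j<m$, and $h_{(j+1)}+h_{(m)}$ for $j\ge m$. In both cases it is at most $h_{(1)}+h_{(j+1)}$. Using (8),
$$
\Psi(h')\le h_{(1)}+\sum_{j=1}^{d-1}\rho^{-j}h_{(j+1)}-\Lambda=\rho\Psi(h)+\xi h_{(d)}-\Lambda .
$$
Since $\xi h_{(d)}\le\theta$, condition (9) yields
$$
\Psi(h^+)\le\Psi(h)-C+2\theta+\beta\le\Psi(h)+\beta-1 .
$$

Each case implies (10). ∎

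**Proof of Lemma 4.** Let $w_i'=a_i^T\pi'$ and $Y'=\sum_i(w_i')^{-2}$. If $i\in S$, then $\hat g_k\ge\alpha/(sw_i)$ for every $k$ with $a_{ik}>0$. Hence
$$
w_i'\ge w_i\Big(1-\eta+1_{\{i\in S\}}\frac{\eta\alpha}{sw_i}\Big)^2 . \tag{16}
$$
A row with the smallest $w_i$ has $w_i^{-2}\ge Y/n$, and it is drawn with probability at least $v_{\min}$. Using $(1+u)^{-4}\le1-\frac12\min(u,1)$ for $u\ge0$, we obtain
$$
E_tY'\le(1-\eta)^{-4}\,Y\big[1-\gamma\min(\eta\sqrt Y,1)\big],\qquad \gamma=\frac{\alpha v_{\min}}{2sn^{3/2}}.
$$
Let $\eta_*=\gamma^2/16$. The unscaled variant has $Y^+=Y'$.

Algorithm 1 has $Y^+=Z^4Y'$. Since $\hat g_k\le\sqrt Y$ and $\pi^T\hat g=1$, we have $Z^2\le1+\eta^2\sqrt Y$. If $\eta^3Y\le1$, then
$$
\log Z^4\le2\eta^2\sqrt Y\le2\sqrt\eta\,\min(\eta\sqrt Y,1)\le\frac\gamma2\min(\eta\sqrt Y,1).
$$
In both settings, therefore,
$$
E_tY^+\le Y\exp\Big(5\eta-\frac\gamma2\min(\eta\sqrt Y,1)\Big).
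$$
If $\sqrt Y\ge14/\gamma$, the exponential is at most $e^{-2\eta}\le1-\eta$. Otherwise it is at most $e^{5\eta}\le1+6\eta$. This proves (11) with $B=7(14/\gamma)^2$. ∎

**Proof of Lemma 5.** Rescaling a vector of total mass $\sigma$ lowers both $D$ and $\Delta$ by $\sigma-1-\log\sigma\ge0$. It thus suffices to prove (12) and (13) for $\pi'$.

Let $u=\hat g-\mathbf 1$ and $g=\nabla\ell(\pi)$, so that $E_tu=g-\mathbf 1=-\nabla\Delta(\pi)$. From $\log\sigma\le\sigma/2$ we get $\mathbf 1^T\pi\le2\Delta+2$. Therefore
$$
u_k^2\le1+Y,\qquad \sum_k\pi_ku_k^2\le\mathbf 1^T\pi+\sqrt Y\le2\Delta+3+Y .
$$
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$
D(\pi')-D(\pi)\le2\eta(\pi-\pi^*)^Tu+\eta^2(2\Delta+5+3Y).
$$
Convexity gives $(\pi-\pi^*)^T\nabla\Delta(\pi)\ge\Delta$. Together with $2\eta^2\le\eta$, this proves (12).

Jensen's inequality in each row gives $\ell(\pi')-\ell(\pi)\ge2\sum_k\pi_kg_k\log(1+\eta u_k)$. As $\pi^Tg=1$, the same estimates yield
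$$
E_t\Delta(\pi')\le\Delta-2\eta\sum_k\pi_k(g_k-1)^2+\eta^2(2\Delta+5+3Y),
$$
which proves (13).

On $\mathcal G$, the Robbins–Siegmund theorem applied to (13) shows that $\Delta_t$ converges. Applied to (12), it shows that $\sum\eta_t\Delta_t<\infty$. The limit is therefore zero. ∎

**Proof of Theorem 6.** Let $\Gamma$ be the constant of Lemma 2, and choose $N$ with $N\log(1+\eta\omega)\ge\Gamma$. At any time $t$, let $k\le3$ have the smallest depth among the first three coordinates. With conditional probability at least $q^N$, the next $N$ batches are pure for $k$. Then (4) gives $R_{t+N}\ge\Gamma$. By Lemma 2, $P(\mathcal D\mid\mathcal F_t)\ge q^N/2$ for every $t$. Lévy's law gives $P(\mathcal D)=1$.

For the upper bound, $x_k\hat g_k\le1/(\omega x_k)$ implies $z\le\max_kh_k+\log(2\sqrt d/\omega)$. By (15), $\max_kh_k^+\le2\max_kh_k+O(1)$. Since $\ell^*\le0$ and $w_i\ge\min_k\pi_k$, we get $\Delta_t\le2\max_kh_{t,k}=O(2^t)$.

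Under an invariant probability measure on the open simplex, the finite random variables $\Delta_t$ would all have the same law. This contradicts $\Delta_t\to\infty$ almost surely. ∎

**Proof of Theorem 7(a).** We proceed in three steps.

*Step 1: a bound along every sample path.* Take $t_0$ so large that
$$
\eta_0+C\sum_t\eta_t^2\le1,\qquad \log(t_0/c)\ge\Psi_0+1+C .
$$
If (9) holds before time $t$, then summing (10) gives
$$
\Psi_t+\sum_{u<t}\min(z_u,1)\le\Psi_0+1+c\log\frac{t+t_0}{t_0}. \tag{17}
$$
Since $\rho_d-1\le1$ and $(\rho_d-1)c\le1$, this implies
$$
(\rho_d-1)\Psi_t\le\Psi_0+1+\log\frac1{\eta_t}-\log\frac{t_0}c\le\log\frac1{\eta_t}-C .
$$
By induction, (9) and (17) hold for all $t$.

*Step 2: $\liminf\eta_t^3Y_t=0$ almost surely.* Divide time into the windows $[j^2,(j+1)^2)$. By the Borel–Cantelli lemma, almost surely every row is drawn in every sufficiently late window. By (17), the sum of $\min(z_u,1)$ over the first $j$ windows is $O(\log j)$. Hence infinitely many windows have $\sum z_u<1$.

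Take a late window with both properties, and let $T=(j+1)^2$. When row $i$ is drawn at time $u$, inequality (16) gives
$$
w_i'\ge4\eta_u(1-\eta_u)\alpha/s\ge2\eta_T\alpha/s .
$$
Up to time $T$, this value is multiplied by at least $\prod(1-\eta_u)^2Z_u^{-2}\ge e^{-3}$, where the product runs over the window. Thus $Y_T=O(\eta_T^{-2})$ along these times.

*Step 3: $\mathcal G$ has probability one.* Fix $T$ with $\eta_T\le\eta_*$, and let $\tau$ be the first $t\ge T$ with $\eta_t^3Y_t>1$. By Lemma 4, the process $\eta_t^3Y_t+B\sum_{u\ge t}\eta_u^4$, stopped at $\tau$, is a nonnegative supermartingale. Therefore
$$
P(\tau<\infty\mid\mathcal F_T)\le\eta_T^3Y_T+B\sum_{u\ge T}\eta_u^4 . \tag{18}
$$
Lemma 4 also gives $E_T[Y_t1_{\{\tau>t\}}]\le\max(Y_T,B)$ by induction on $t$. Hence $\mathcal G$ holds almost surely on $\{\tau=\infty\}$, and the right side of (18) bounds $P(\mathcal G^c\mid\mathcal F_T)$.

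By Step 2, this bound has limit inferior zero as $T\to\infty$. Lévy's law gives $P(\mathcal G)=1$, and Lemma 5 completes the proof. ∎

**Proof of Theorem 7(b).** Every finite sequence of batches has positive probability. By Lemma 2, it suffices to find one that gives $R_{2T}\ge\Gamma_{2T}$. Number the anchored columns $1,\dots,r$. Put $\rho=\rho_r>1$ and
$$
\Lambda=\log(1/\eta_{2T})=(\nu+o(1))\log T .
$$

First use $T$ batches that are pure for $r$. By (4) with $\omega=1$, every $j<r$ then has $h_{T,j}\ge\sum_{t<T}\eta_t-h_{0,r}$. Under either hypothesis on the steps, there is $\epsilon>0$ such that this is at least $(c_r+\epsilon)\Lambda$ for all large $T$.

Next use $T-2$ pure batches in the cyclic order $1,2,\dots,r,1,\dots$. At each time, list the depths $y_1,\dots,y_r$ of these columns in the order in which the cycle would next select them. Set $Q=\sum_{j<r}\rho^{-j}y_j$. By (5), $y_j^+\ge y_{j+1}+y_1-\Lambda$ for $j<r$. Using (8) and $y_r\ge0$,
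$$
Q^+\ge\rho Q-\Lambda,\qquad\text{that is,}\qquad Q^+-c_r\Lambda\ge\rho\,(Q-c_r\Lambda).
$$
At time $T$ we have $Q\ge(c_r+\epsilon)\Lambda$. Since $Q$ is a weighted average of depths, some anchored column $k$ has depth at least $\epsilon\rho^{T-2}\Lambda$ at time $2T-2$.

Finish with the two batches in (6). Then $R_{2T}\ge2\epsilon\rho^{T-2}\Lambda-O(\log T)$, which exceeds $\Gamma_{2T}$ for large $T$. ∎

**Proof of Theorem 8.** Choose $T$ such that $\eta_t\le\eta_*$ for all $t\ge T$. The iterate $\pi_T$ takes finitely many positive values, so $EY_T<\infty$. By (11), $EY_t\le\max(EY_T,B)$ for $t\ge T$. If $\sum\eta_t^2<\infty$, then $P(\mathcal G)=1$, and Lemma 5 applies from time $T$.

For a constant step, (11) gives $\limsup EY_t\le B$. Taking expectations in (12) and summing proves the second claim. ∎

**Proof of Proposition 9.** Suppose the inner limit is at most $M$ along a sequence $\delta\downarrow0$. Let $\ell^\delta$ be the log-likelihood for $A+\delta\mathbf 1\mathbf 1^T$. For $\delta>0$, both the update and $\ell^\delta$ are continuous on the closed simplex, and $\max\ell^\delta\ge\ell^*$. A suitable weak limit of the time-averaged laws of $\pi_t$ is therefore an invariant measure $\mu_\delta$ with $\int(\ell^*-\ell^\delta)\,d\mu_\delta\le M$.

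Pass to a subsequence along which $\mu_\delta\to\mu$ weakly. Since $\ell^\delta$ increases with $\delta$, we have $\int(\ell^*-\ell^{\delta'})\,d\mu\le M$ for each $\delta'>0$. Monotone convergence gives $\int\Delta\,d\mu\le M$. Every column has an anchor, so $\Delta=\infty$ on the boundary, and $\mu$ is concentrated on the open simplex.

On the open simplex, the update for each batch is jointly continuous in $(\pi,\delta)$, including at $\delta=0$. By the continuous mapping theorem, $\mu$ is invariant for $\delta=0$. This contradicts Theorem 6. ∎

**Proof of Proposition 10.** Here $\Delta=2\bar h-\log d$ with $\bar h=\frac1d\sum_kh_k$, so $m_t=E\bar h_t$. Let $\Lambda=\log(1/\eta)$.

If row $i$ is drawn, then $h_i^+\ge0$ and $h_k^+=h_k+\beta+z$ for $k\ne i$. Also $Z\ge\max(1,\eta/x_i)$, so $z\ge(h_i-\Lambda)_+$. Hence
$$
\bar h^+\ge\bar h-\frac{h_i}d+\Big(1-\frac1d\Big)\big[\beta+(h_i-\Lambda)_+\big].
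$$
The depth of the drawn coordinate has mean $m_t$, so Jensen's inequality gives (14).

For $d=50$ and $\eta=0.1$, inequality (14) implies both
$$
m_{t+1}\ge0.98\,(m_t+0.1053),\qquad m_{t+1}-2.25\ge1.96\,(m_t-2.25).
$$
Starting from $m_0\ge\frac12\log50>1.956$, the first gives $m_6>2.32$. The second then gives $m_{30}>0.07\cdot1.96^{24}>7\cdot10^5$. Thus $E\Delta_{30}=2m_{30}-\log50>10^6$. ∎
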